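# How Small Can the Latent Divergence of a Pruned Network Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pruned network can be compared with its dense parent through the Kullback–Leibler divergence between latent distributions centred at their weights. This quantity, called AP3, depends on a distribution that the analyst is free to choose. We determine how small that choice can make it, over all location families with a given covariance. For a single mask, AP3 can be logarithmic in the squared weight difference, called AP2. For random pruning, we prove that the least expected AP3 is a sum of scalar worst-case channel informations plus one explicit logarithm. The error is an absolute constant when no weight exceeds the latent standard deviation. At pruning rate one half, the same formula gives the least AP3 that can be guaranteed for all masks at once. We also find the exact exponent of the fraction of masks that can pass an AP3 test, and the sharp threshold when AP3 stays bounded. For small weights and pruning rate $q$, the best distribution improves on the Gaussian by exactly the factor $1-q$, to leading order.

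## 1 Introduction

Deep networks are routinely compressed by setting many of their weights to zero [1]. Mozafarinia and Yasaei Sekeh [2] study this operation in a probabilistic latent space. A weight vector $\omega\in\mathbb R^d$ becomes the mean of a distribution $P_\omega$ with covariance $\Sigma$. It is compared with its pruned version $\widetilde\omega=m\odot\omega$ through

$$\mathrm{AP2}=\|\omega-\widetilde\omega\|^2,\qquad \mathrm{AP3}=KL(P_\omega\|P_{\widetilde\omega}).$$

In [2] these names refer to the property that the quantities are small; here they denote the quantities themselves. The performance bound in [2] passes from AP3 to AP2 by an inequality valid for every latent distribution. The experiments use Gaussian and Student location families, and the choice of distribution is left open.

We ask a question that we have not found in the literature: **over all latent distributions with a given covariance, how cheap can pruning be made to look?** A distribution can be tailored to one mask. The issue is how much of that advantage survives when the same distribution must serve exponentially many masks.

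*Core idea of the analysis:* Regard the mask as the input of a channel whose noise is the latent variable. The expected AP3 is the mutual information of this channel plus the divergence between its output and its noise. We show that the second term can be made logarithmic at almost no cost in the first.

*Structure of the near-optimal distribution:* Start with the noise that best hides the mask. Add a geometrically distributed number of independent copies of the pruning perturbation, a number that is usually zero. The result contains its own perturbed version as a mixture component. One further random bit restores the covariance constraint.

*Why does the minimum matter?* Every guarantee derived from AP3 that holds for all latent distributions must hold for the least sensitive one. The minimum therefore determines the best constants in such guarantees.

**Main Contributions:** (1) For any random perturbation and any covariance, we show that the least expected AP3 equals a worst-case mutual information, up to a logarithm. (2) For random pruning, and for the worst case over all masks, we determine the logarithm too, leaving an error that does not grow with the dimension. (3) We determine how many masks can pass an AP3 test. In particular, for layers with many small weights, AP3 controls AP2 linearly for almost every mask, whereas the best bound for a single mask is exponential.

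**Notations.** Logarithms are natural. For random vectors, $KL(U\|V)$ is the divergence between their laws. Mutual information is $I$, binary entropy is $h$, and $\mathrm{kl}(r\|q)$ is the divergence between Bernoulli laws. When $\Sigma=\sigma^2I$, we put $s_i=|\omega_i|/\sigma$ and $s=(s_1,\dots,s_d)$. Throughout, $0<q<1$ and

$$v=q(1-q),\qquad c(t)=\frac{t^2}{1+t^2/4}.$$

## 2 Problem Formulation

**Definition 2.1.** *Latent Noise* – Let $\mathcal Z(\Sigma)$ be the set of centred random vectors with covariance at most $\Sigma\succ0$. For $Z\in\mathcal Z(\Sigma)$, let $P_\omega$ be the law of $\omega+Z$. With $a=\omega-\widetilde\omega$,

$$\mathrm{AP3}=K_Z(a):=KL(Z+a\|Z).$$

Translating $Z$ does not change $K_Z$, so our constructions need not be centred explicitly. Allowing discrete laws and smaller covariances is only a convenience, by the next lemma.

**Lemma 2.2.** *For $Z\in\mathcal Z(\Sigma)$ and $\eta>0$, there is a centred $Z'$ with covariance exactly $\Sigma$ such that $K_{Z'}(a)\le K_Z(a)+\eta\,a^T\Sigma^{-1}a$ for all $a$. Its law is a convolution with a nondegenerate Gaussian, so it has a smooth positive density.*

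**Definition 2.3.** *Least AP3 and Least Information* – For a random perturbation $A$ with finite second moments, independent of $Z$, put

$$\Lambda(A)=\inf_{Z\in\mathcal Z(\Sigma)}\mathbb E\,K_Z(A),\qquad J(A)=\inf_{Z\in\mathcal Z(\Sigma)}I(A;A+Z).$$

Random pruning at rate $q$ is the case $A=X\odot\omega$, where $X=\mathbf 1-m$ has independent Bernoulli($q$) coordinates. We then write $\Lambda_q$ for $\Lambda(A)$. The worst-case version is

$$\Lambda_{\max}=\inf_{Z\in\mathcal Z(\Sigma)}\ \max_{x\in\{0,1\}^d}K_Z(x\odot\omega).$$

The law of $Z$ may depend on $\omega$ and $q$, but not on the mask.

**Example – Gaussian Noise:** If $Z\sim N(0,\sigma^2I)$, then $\mathrm{AP3}=\mathrm{AP2}/(2\sigma^2)$. Its mean under random pruning is $q\|s\|^2/2$.

**Example – A Single Mask:** Fix $a\neq0$. Let $N$ be geometric on $\{0,1,\dots\}$ with mean $n$, where $n(1+n)\|a\|^2=\sigma^2$. Then $Z=Na$ has covariance at most $\sigma^2I$, and

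$$K_Z(a)=\log(1+1/n)=2\operatorname{arsinh}\frac{\|a\|}{2\sigma}.\tag{1}$$

Hence a lower bound on AP3 that holds for every mask and every noise can grow at most logarithmically in AP2.

Our formulas use the scalar quantity

$$j(r,t)=\inf_{\operatorname{Var}W\le1}I(X;tX+W),\qquad X\sim\mathrm{Bernoulli}(r)\text{ independent of }W.$$

**Lemma 2.4.** *Let $X\sim\mathrm{Bernoulli}(r)$. If the two conditional laws of a real variable $Y$ have variances at most $1$ and means differing by $t$, then $I(X;Y)\ge r(1-r)c(t)/2$. Moreover,*

$$\tfrac12r(1-r)\,c(t)\le j(r,t)\le\min\Big\{\tfrac12\log\big(1+r(1-r)t^2\big),\,h(r)\Big\}.\tag{2}$$

*The function $j(\cdot,t)$ is continuous on $[0,1]$, and $j(r,t)=j(1-r,t)$.*

## 3 Theoretical Analysis

We first determine the least AP3 and then count the masks for which AP3 is small. Complete proofs are in the Appendix.

### 3.1 Bounds on the Least AP3

The lower bounds start from the standard identity [3]

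$$\mathbb E\,K_Z(A)=I(A;A+Z)+KL(Z+A\|Z).\tag{3}$$

The following construction controls its last term.

**Lemma 3.1.** *Let $W,A,A_1,A_2,\dots,N$ be independent, where the $A_k$ are copies of $A$ and $N$ is geometric on $\{0,1,\dots\}$ with mean $n>0$. Put $Z=W+A_1+\dots+A_N$ and $b=\mathbb EA$. Then, for every $a$,*

$$K_Z(a)\le KL(W+a\|W+A)+\log(1+1/n),$$

$$\operatorname{Cov}Z=\operatorname{Cov}W+n\operatorname{Cov}A+n(1+n)\,bb^T.$$

**Theorem 3.2.** *For every $\Sigma\succ0$ and every $A$ with $T=\mathbb E[A^T\Sigma^{-1}A]<\infty$,*

$$J(A)\le\Lambda(A)<J(A)+2\log(1+T)+3.$$

*If $\Sigma=\sigma^2I$ and $A$ has independent coordinates, then $J(A)=\sum_iJ(A_i)$, where each scalar noise has variance at most $\sigma^2$. For random pruning, this sum is $\sum_ij(q,s_i)$.*

Gaussian noise gives $T/2$, so the error is logarithmic in the Gaussian value. The theorem covers structured masks as well as magnitude pruning of random weights. It also handles the non-diagonal covariances used in [2].

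**Corollary 3.3.** *For random pruning, put $D=v\operatorname{diag}(\omega_i^2)$, $G=\frac12\log\det(I+\Sigma^{-1}D)$ and $\gamma^2=\max_i\omega_i^2(\Sigma^{-1})_{ii}$. Then*

$$\frac{G}{1+\gamma^2/4}\le\Lambda_q\le G+2\log(1+T)+3.$$

From now on $\Sigma=\sigma^2I$. Our main theorem identifies the logarithmic term.

**Theorem 3.4.** *If $\|\omega\|_\infty\le\sigma$, then for every dimension $d$ and every rate $q$,*

$$-2\ \le\ \Lambda_q-\sum_{i=1}^dj(q,s_i)-\log\big(1+q^2\|s\|^2\big)\ \le\ 9.\tag{4}$$

*For $q=1/2$, the same inequalities hold with $\Lambda_{\max}$ in place of $\Lambda_q$. If only $\|\omega\|_\infty\le B\sigma$, both statements hold with constants depending on $q$ and $B$ alone.*

**Proof sketch of Theorem 3.4:** The mean perturbation $q\omega$ is a shift in one direction, and it forces the last term of (3) to be logarithmic. For the upper bound we use Lemma 3.1, whose term $n(1+n)bb^T$ requires spare variance in that direction. Shrinking the noise in all directions would be too expensive. We instead subtract a fixed vector times a random sign that is correlated with the noise. This frees a constant amount of variance in exactly the required direction, at a cost of less than one bit.

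For small weights, (2) and (4) give

$$\Lambda_q=\big(1+O(\|s\|_\infty^2)\big)\,\frac{q(1-q)}2\|s\|^2+\log(1+q^2\|s\|^2)+O(1).\tag{5}$$

The leading term is $1-q$ times the Gaussian value. For $\Lambda_{\max}$, it is one quarter of the Gaussian value.

**Corollary 3.5.** *Let the loss $\mathcal L$ have a $\lambda$-Lipschitz gradient, with $\nabla\mathcal L(\omega)=0$. Under random pruning, every latent noise satisfies*

$$\mathbb E\,|\mathcal L(\widetilde\omega)-\mathcal L(\omega)|\le\frac{\lambda\,(\sigma^2+\|\omega\|_\infty^2/4)}{1-q}\ \mathbb E\,\mathrm{AP3}.$$

*The constant is asymptotically optimal as $\|s\|_\infty\to0$ and $\|s\|\to\infty$.*

### 3.2 How Many Masks Can Pass the AP3 Test?

A large expectation could be caused by a few masks. The next theorem excludes this. Its second part treats magnitude pruning and does not require a location family.

**Theorem 3.6.** *Let $t>0$.*

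*(a) Under random pruning, every $Z\in\mathcal Z(\sigma^2I)$ satisfies*

$$\Pr\Big\{\mathrm{AP3}\le\frac v2\sum_ic(s_i)-t\Big\}\le\exp\Big(-\frac{8t^2}{\sum_is_i^4}\Big).$$

*(b) Let $(P_w)$ be any family in which $P_w$ has mean $w$ and covariance at most $\sigma^2I$. Fix the magnitudes $|\omega_i|$ and a set $S$ of pruned coordinates, for example the smallest or the largest weights. If the signs of $\omega$ are independent and uniform, then*

$$\Pr\Big\{\mathrm{AP3}\le\frac12\sum_{i\in S}\frac{s_i^2}{1+s_i^2}-t\Big\}\le\exp\Big(-\frac{t^2}{2\sum_{i\in S}s_i^4}\Big).$$

Suppose that $\|s\|_\infty\to0$ and $\|s\|_\infty/\|s\|\to0$. Part (a) then gives, with probability tending to one and uniformly over the noise,

$$\mathrm{AP2}\le\frac{2\sigma^2(1+o(1))}{1-q}\,\mathrm{AP3}.$$

For a single mask, (1) allows AP2 to be exponential in AP3.

The location structure is needed in part (a). Take $P_\omega=N(\omega,\sigma^2I)$, and for each $a$ put $\eta=\sigma^2/(4\sigma^2+4\|a\|^2)$ and

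$$P_{\omega-a}=\eta P_\omega+(1-\eta)\,N\Big(\omega-\frac a{1-\eta},\ \sigma^2I-\frac{\eta\,aa^T}{(1-\eta)^2}\Big).$$

This family has the required means and covariances, yet $\mathrm{AP3}\le\log(1/\eta)$ for every mask.

The exact exponent behind part (a) is

$$\mathcal E(\epsilon)=\min\Big\{\sum_i\mathrm{kl}(r_i\|q):\ r\in[0,1]^d,\ \sum_ij(r_i,s_i)\le\epsilon\Big\}.$$

**Theorem 3.7.** *Let $\omega$ and $\epsilon\ge0$ be arbitrary, and put $\Delta=4\log(1+\|s\|^2)+7$. Under random pruning, every latent noise satisfies*

$$\Pr\{\mathrm{AP3}\le\epsilon\}\le(1-q)^{-2}e^{-\mathcal E(\epsilon)}.$$

*For a constant $C_q$ depending only on $q$, some latent noise satisfies*

$$\Pr\{\mathrm{AP3}\le\epsilon+\Delta\}\ge\exp\Big(-\mathcal E(\epsilon)-C_q\sqrt{d\log(2d+2)}\Big).$$

For $q=1/2$, multiplying by $2^d$ counts the masks that can pass the test.

The main theorem of [2] assumes $\mathrm{AP3}<2$, and in that range an additive constant matters. We therefore also compute the exact limit when AP3 stays bounded. Put

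$$\kappa(\beta)=\inf_{\operatorname{Var}V\le1}KL(V+\beta\|V),$$

where $V$ is real. The examples in Section 2 give $\kappa(\beta)\le\min\{\beta^2/2,\ 2\operatorname{arsinh}(\beta/2)\}$.

**Theorem 3.8.** *Consider a sequence of layers with $\|s\|_\infty\to0$ and $\|s\|\to\tau\in(0,\infty)$. Then*

$$\Lambda_q\to\epsilon^*:=\tfrac12q(1-q)\tau^2+\kappa(q\tau).$$

*If $\epsilon<\epsilon^*$, then $\Pr\{\mathrm{AP3}\le\epsilon\}\to0$ for every sequence of latent noises. If $\epsilon>\epsilon^*$, this probability tends to $1$ for some sequence.*

## 4 Related Work

The passage from AP3 to AP2 in [2] combines Pinsker's inequality with a bound of Nishiyama [4]. For covariance $\sigma^2I$ it gives

$$\mathrm{AP3}\ge2\Big(\frac{\mathrm{AP2}}{4d\sigma^2+\mathrm{AP2}}\Big)^2.\tag{6}$$

Nishiyama and Sason [5] found the least divergence between two scalar laws with given means and variances. After projection onto $a$, their result gives

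$$\mathrm{AP3}\ge\frac{2\beta}{\sqrt{\beta^2+4}}\operatorname{arsinh}\frac\beta2,\qquad\beta^2=\mathrm{AP2}/\sigma^2.\tag{7}$$

Our proof of Lemma 2.4 uses their method of integrating along mixtures. Bach [6, 7] gives multivariate bounds from moment matrices. All these bounds concern one pair of distributions, so none can exceed (1). For regular elliptical location families, Nielsen and Okamura [8] show that the divergence is an increasing function of the Mahalanobis distance.

The closest optimization problem comes from differential privacy. Alghamdi et al. minimize the largest divergence between a noise and its translates over an interval [9] or a Euclidean ball [10]. They approximate the optimum by convex programs and improve on the Gaussian numerically. We treat the shifts produced by masks and obtain the optimal value, up to a constant, in every dimension. Lebeda [11] gains a factor of about four on the cube by adding correlated Gaussian noise. That construction needs a large covariance eigenvalue in the all-ones direction; Theorem 3.4 gains the factor with covariance $\sigma^2I$.

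Worst-case additive noise is classical. Shamai and Verdú [12] study binary inputs, and Diggavi and Cover [13] study covariance constraints. The inequality $J\le\Lambda$ is also standard; see Cuff and Yu [14] for its use in privacy. The new part of Theorem 3.2 is the converse. Geometric mixtures of convolution powers were used by Sayag and Shalom [15] to minimize entropy on groups, without moment constraints. Conditioning on an event and applying the chain rule, as we do for Theorem 3.6, follows Marton [16].

## 5 Worked Examples

The comparisons below are evaluations of the proved bounds. No networks were trained.

### 5.1 Student and Product Distributions

Suppose the law of $Z$ is invariant under coordinate sign changes, as is a multivariate Student law with covariance $\sigma^2I$. Then AP3 does not depend on the signs of the weights. The event in Theorem 3.6(b) has probability less than one, so it is empty. Hence, for every $a$,

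$$K_Z(a)\ge\frac12\sum_i\frac{a_i^2}{\sigma^2+a_i^2}.$$

If instead $Z$ has independent coordinates, then $\mathbb E\,\mathrm{AP3}\ge q\sum_i\kappa(s_i)$. Identity (3) gives $r\kappa(t)\ge j(r,t)$, and letting $r\to0$ in (2) gives $\kappa(t)\ge c(t)/2$.

For small weights, neither class improves on the Gaussian to leading order. The gain in (5) requires dependent coordinates that are adapted to the signs of the weights.

### 5.2 Comparing the Bounds

Take $d=10^6$ weights of magnitude $\sigma/10$ and the pruning rates used in [2]. Bounds (6) and (7) are evaluated at the mean of AP2. The intervals follow from (2) and (4).

| Rate $q$ | Bound (6) | Bound (7) | Least AP3 $\Lambda_q$ | Gaussian |
|---|---|---|---|---|
| 0.1 | $1.2\times10^{-7}$ | 6.9 | 451 to 464 | 500 |
| 0.3 | $1.1\times10^{-6}$ | 8.0 | 1052 to 1065 | 1500 |
| 0.5 | $3.1\times10^{-6}$ | 8.5 | 1252 to 1266 | 2500 |
| 0.8 | $8.0\times10^{-6}$ | 9.0 | 804 to 818 | 4000 |

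Under a suitable latent noise, deleting 80% of the weights looks cheaper than deleting 30% does under any latent noise. Also, one noise keeps AP3 below 1266 for all $2^d$ masks, while the Gaussian reaches 5000.

## 6 Conclusion

The least latent divergence of random pruning is the least information that a latent sample can carry about the mask, plus a logarithmic charge for the mean perturbation. This determines the best constant relating AP3 to AP2 for typical masks, and the best constant in the resulting performance bound.

**Open directions.** We have not determined the constant term in (4) when $\|s\|\to\infty$. Our explicit formulas also assume $\widetilde\omega=m\odot\omega$. Theorem 3.2 still applies after fine-tuning, but $J(A)$ then depends on how the surviving weights respond to the mask.

## A Proofs

We use the following standard facts [3]: data processing, chain rules, joint convexity and weak lower semicontinuity of $KL$, convexity of mutual information in the channel, and the inequalities of Pinsker, Fano and Donsker–Varadhan. For random pruning with $\Sigma=\sigma^2I$, we rescale and reflect coordinates so that $\sigma=1$ and $\omega=s$.

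### A.1 Proof of Lemma 2.2

We may assume $\eta<1$. Replace $Z$, with probability $\eta$, by an independent $N(0,\Sigma/2)$ vector. By joint convexity, this raises $K_Z(a)$ by at most $\eta\,a^T\Sigma^{-1}a$. The new covariance $C$ satisfies $C\preceq(1-\eta/2)\Sigma$. Now add an independent $N(0,\Sigma-C)$ vector, which cannot increase the divergence. ∎

### A.2 Proof of Lemma 2.4

Let $p_0,p_1$ be the conditional densities with respect to a common measure, and put $p_u=(1-u)p_0+up_1$. With $\phi(x)=x\log x$,

$$I(X;Y)=\int\big[(1-r)\phi(p_0)+r\phi(p_1)-\phi(p_r)\big].$$

The second derivative of $u\mapsto\phi(p_u)$ is $(p_1-p_0)^2/p_u$. Integrating twice and using Tonelli's theorem gives

$$I(X;Y)=\int_0^1\big(\min(r,u)-ru\big)\Big(\int\frac{(p_1-p_0)^2}{p_u}\Big)du.$$

Let $\mu_u$ be the mean of $p_u$. The variance of $p_u$ is at most $1+t^2/4$. By Cauchy–Schwarz,

$$t^2=\Big(\int(y-\mu_u)(p_1-p_0)\Big)^2\le(1+t^2/4)\int\frac{(p_1-p_0)^2}{p_u}.$$

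The nonnegative kernel $\min(r,u)-ru$ has integral $r(1-r)/2$. This proves the lower bounds.

Gaussian noise gives the first upper bound in (2), and $I\le H(X)$ gives the second. As an infimum of concave functions, $j(\cdot,t)$ is concave. Since it lies between $0$ and $h$, it is continuous on $[0,1]$. Replacing $(X,W)$ by $(1-X,-W)$ gives the symmetry. ∎

### A.3 Proof of Lemma 3.1

Put $p=\Pr(N\ge1)=n/(1+n)$. The geometric law is memoryless, so

$$\operatorname{Law}(Z)=(1-p)\operatorname{Law}(W)+p\operatorname{Law}(Z+A)\ge p\operatorname{Law}(Z+A).$$

Hence $KL(Z+a\|Z)\le KL(Z+a\|Z+A)+\log(1/p)$.

The laws of $Z+a$ and $Z+A$ arise from those of $W+a$ and $W+A$ by adding the same independent random sum. Data processing gives the stated inequality. The covariance formula follows by conditioning on $N$, whose variance is $n(1+n)$. ∎

### A.4 Proof of Theorem 3.2

The lower bound follows from (3). For the upper bound, choose $W^*\in\mathcal Z(\Sigma)$ with $I(A;A+W^*)\le J(A)+0.1$, and put

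$$n=\frac1{4(1+T)^2},\qquad\delta=2nT\le\frac18.$$

Let $W$ equal $W^*$ with probability $1-2\delta$ and an independent $N(0,\Sigma/2)$ vector otherwise. Then $\operatorname{Cov}W\preceq(1-\delta)\Sigma$. By (3), the Gaussian component has mutual information at most $T$. Convexity gives

$$I(A;A+W)\le J(A)+0.1+2\delta T\le J(A)+1.1.$$

Apply Lemma 3.1. The resulting $Z$ has covariance at most $\Sigma$, because

$$n\operatorname{Cov}A+n(1+n)bb^T\preceq2n\,\mathbb E[AA^T]\preceq\delta\Sigma.$$

Averaging the inequality of that lemma over $a$ with the law of $A$ gives

$$\mathbb E\,K_Z(A)\le I(A;A+W)+\log(1+1/n)\le J(A)+1.1+\log5+2\log(1+T).$$

Since $1.1+\log5<3$, the upper bound follows.

If $A$ has independent coordinates, then $I(A;A+Z)\ge\sum_iI(A_i;A_i+Z_i)$, with equality when $Z$ also has independent coordinates. This proves additivity. ∎

### A.5 Proof of Corollary 3.3

Gaussian noise and the Gaussian maximum-entropy bound give $J(A)\le G$. The upper bound follows from Theorem 3.2.

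For the lower bound, put $Y=Z+A$ and $\Sigma_i=\Sigma+\sum_{k>i}D_{kk}e_ke_k^T$. Given $X_{<i}$, the vector $Y$ is a known translate of $X_i\omega_ie_i$ plus independent noise of covariance at most $\Sigma_i$. Project onto $\Sigma_i^{-1}e_i/\sqrt{(\Sigma_i^{-1})_{ii}}$. The conditional variances are then at most $1$, and the means differ by $t_i$, where

$$t_i^2=\omega_i^2(\Sigma_i^{-1})_{ii}\le\gamma^2.$$

The chain rule and Lemma 2.4 give

$$I(A;Y)=\sum_iI(X_i;Y\mid X_{<i})\ge\frac{\sum_ivt_i^2}{2(1+\gamma^2/4)}\ge\frac{\sum_i\log(1+vt_i^2)}{2(1+\gamma^2/4)}.$$

Since $1+vt_i^2=\det\Sigma_{i-1}/\det\Sigma_i$, the last numerator equals $2G$. ∎

### A.6 Proof of Theorem 3.4

The case $s=0$ is trivial. Put $u=s/\|s\|$ and $\beta=q\|s\|$, so that $\mathbb EA=\beta u$. Assume first that $\|s\|_\infty\le1$.

**Lower bound.** The first term of (3) is at least $\sum_ij(q,s_i)$. The variable $Y=\langle u,Z+A\rangle$ has mean $\beta$ and variance at most $5/4$. Donsker–Varadhan with the function $\log(1+\langle u,\cdot\rangle^2)$ gives

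$$KL(Z+A\|Z)\ge\mathbb E\log(1+Y^2)-\log2.$$

For real $x,y$,

$$4(1+x^2)(1+y^2)-3\big(1+(x+y)^2\big)=(x-y)^2+(1-2xy)^2\ge0.$$

Take $x=Y$ and $y=\beta-Y$. Jensen's inequality gives $\mathbb E\log(1+y^2)\le\log(9/4)$, so

$$\mathbb E\log(1+Y^2)\ge\log(1+\beta^2)-\log(4/3)-\log(9/4).$$

The second term of (3) is therefore at least $\log(1+\beta^2)-\log6$, and $\log6<2$. The bound for $\Lambda_{\max}$ follows from $\Lambda_{\max}\ge\Lambda_{1/2}$.

**Upper bound, Step 1: scalar noises.** Choose independent centred $W_i$ of variance at most $1$ such that

$$I_i:=I(X_i;s_iX_i+W_i)\le j(q,s_i)+\frac1{10d}.$$

We may also require that $I_i$ is at most its value for standard Gaussian noise. In particular, $I_i\le vs_i^2/2$. If $s_i=0$, take $W_i$ standard Gaussian. If $q=1/2$, take $W_i$ symmetric; this is possible because $W_i$ and $-W_i$ give the same information, and mixing them cannot increase it.

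We claim that

$$\mathbb E|W_i-z|\ge3/16\qquad\text{for every }z\in\mathbb R.\tag{8}$$

This is clear if $s_i=0$. Otherwise, let $\rho$ be the total variation distance between $W_i$ and $W_i+s_i$. Pinsker's inequality gives

$$I_i\ge2q(1-q)^2\rho^2+2(1-q)q^2\rho^2=2v\rho^2,$$

so $\rho\le s_i/2$. Consequently, for every $y$,

$$\Pr(y<W_i\le y+s_i)=\Pr(W_i\le y+s_i)-\Pr(W_i+s_i\le y+s_i)\le s_i/2.$$

Put $t=s_i\lfloor1/s_i\rfloor\in[1/2,1]$. Every open interval of length $t$ has probability at most $t/2$. Thus $\mathbb E|W_i-z|\ge(t/2)(1-t/2)\ge3/16$.

**Step 2: freeing variance on the diagonal.** Put

$$n=\frac{2^{-11}}{1+\beta^2},\qquad\delta_i=nvs_i^2.$$

Independently for each $i$, let $U_i$ equal $W_i$ with probability $1-2\delta_i$ and an $N(0,1/2)$ variable otherwise. Then $\operatorname{Var}U_i\le1-\delta_i$. Both components satisfy (8), so $U_i$ does too. The Gaussian component has information at most $vs_i^2$. By convexity,

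$$\sum_iI(X_i;s_iX_i+U_i)\le\sum_iI_i+2n\sum_iv^2s_i^4\le\sum_ij(q,s_i)+0.1+2^{-10}.\tag{9}$$

Here we used $\sum_iv^2s_i^4\le\beta^2$.

**Step 3: freeing variance along $u$.** Let $U'$ be an independent copy of $U$, and let $\varepsilon_i$ be independent uniform signs. The Khinchin inequality [17] states that $\mathbb E|\sum_i\varepsilon_ix_i|\ge\|x\|/\sqrt2$. For a unit vector $\theta$, symmetrization, Jensen's inequality and (8) give

$$\mathbb E|\langle\theta,U\rangle|\ge\tfrac12\,\mathbb E\Big|\sum_i\varepsilon_i\theta_i|U_i-U_i'|\Big|\ge\tfrac12\,\mathbb E\Big|\sum_i\varepsilon_i\theta_i\,\mathbb E|U_i-U_i'|\Big|\ge\frac3{32\sqrt2}>\frac1{16}.$$

The set $\{\mathbb E[Uf(U)]:|f|\le1/2\}$ is convex, and it is compact by weak-* compactness. Its support function is $\frac12\mathbb E|\langle\theta,U\rangle|$. It therefore contains $g=u/32$.

Choose $f$ with $|f|\le1/2$ and $\mathbb E[Uf(U)]=g$. Let $\xi\in\{-1,1\}$ satisfy $\mathbb E[\xi\mid U]=f(U)$, with $(U,\xi)$ independent of $A$. Put $\widehat W=U-\xi g$. Since $\mathbb E[\xi U]=g$,

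$$\operatorname{Cov}\widehat W\preceq\mathbb E[\widehat W\widehat W^T]=\operatorname{Cov}U-gg^T.$$

In each of the pairs $(U+a,\xi)$ and $(U+A,\xi)$, the conditional probability that $\xi=1$, given the first component, lies in $[1/4,3/4]$. Two such Bernoulli laws have divergence at most $\frac12\log3$. The chain rule and data processing under $(y,\xi)\mapsto y-\xi g$ give

$$KL(\widehat W+a\|\widehat W+A)\le\sum_iKL(U_i+a_i\|U_i+A_i)+\tfrac12\log3.$$

**Step 4: adding the geometric sum.** Apply Lemma 3.1 to $\widehat W$. We have $n\operatorname{Cov}A=\operatorname{diag}(\delta_i)$ and $n(1+n)\beta^2\le2^{-10}=\|g\|^2$. Hence $\operatorname{Cov}Z\preceq I$. For every $a=x\odot s$,

$$K_Z(a)\le\sum_iKL(U_i+a_i\|U_i+A_i)+\log(1+\beta^2)+\tfrac12\log3+\log2049.\tag{10}$$

The mean of the sum is the left side of (9). The constants add up to less than $9$, which proves (4).

If $q=1/2$, each $U_i$ is symmetric. Reflection about $s_i/2$ exchanges the laws of $U_i$ and $U_i+s_i$, and it preserves the law of $U_i+A_i$. The sum in (10) is therefore the same for every mask. This proves the upper bound for $\Lambda_{\max}$.

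**Weights bounded by $B>1$.** In the lower bound, replace $5/4$ by $1+B^2/4$. For the upper bound we need a version of (8) when $1<s_i\le B$.

Suppose $\eta=\Pr(|W_i-z|\ge1/2)\le1/2$. Thresholding $s_iX_i+W_i$ at $z+s_i/2$ recovers $X_i$ with error probability at most $\eta$. With $G_0$ standard Gaussian, Fano's inequality and the choice of $W_i$ give

$$h(\eta)\ge h(q)-I_i\ge h(q)-I(X_i;BX_i+G_0)>0.$$

Thus (8) holds with a positive constant depending only on $q$ and $B$. Steps 2–4 now apply with $\|g\|$ and $n(1+\beta^2)$ chosen as sufficiently small constants depending on $q$ and $B$. In (9), use $\sum_iv^2s_i^4\le B^2\beta^2$. ∎

### A.7 Proof of Corollary 3.5

In the original units, Taylor's theorem bounds the left side by $\lambda q\|\omega\|^2/2$. Theorem 3.2 and (2) give

$$\mathbb E\,\mathrm{AP3}\ge\frac{q(1-q)\|\omega\|^2}{2(\sigma^2+\|\omega\|_\infty^2/4)}.$$

Combining the two proves the inequality. The Taylor bound is an equality for $\mathcal L(w)=\frac\lambda2\|w-\omega\|^2$, so optimality follows from (5). ∎

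### A.8 Proof of Theorem 3.6

Consider laws $Q_x$ on $\mathbb R^d$, indexed by $x\in\{0,1\}^d$. Suppose that under $Q_x$, coordinate $i$ has mean $\alpha_i+t_ix_i$ and variance at most $1$. Let $\mu$ be the product Bernoulli($q$) law, and let $E$ be a nonempty set of masks. Draw $X$ from $\mu(\cdot\mid E)$ and then $Y$ from $Q_X$.

Put $r_i=\Pr(X_i=1\mid X_{<i})$. The chain rule and Pinsker's inequality give

$$L:=\log\frac1{\mu(E)}=\sum_i\mathbb E\,\mathrm{kl}(r_i\|q)\ge2\sum_i\mathbb E(r_i-q)^2.\tag{11}$$

Given $X_{\le i}$, the law of $Y_i$ is a mixture of laws with a common mean, so its variance is at most $1$. By Lemma 2.4,

$$I(X;Y)\ge\sum_iI(X_i;Y_i\mid X_{<i})\ge\tfrac12\sum_ic(t_i)\,\mathbb E[r_i(1-r_i)].\tag{12}$$

Since $r(1-r)\ge v-|r-q|$, Cauchy–Schwarz and (11) yield

$$I(X;Y)\ge\frac v2\sum_ic(t_i)-\Big(\frac L8\sum_ic(t_i)^2\Big)^{1/2}.\tag{13}$$

For any law $R$, we have $\mathbb E\,KL(Q_X\|R)\ge I(X;Y)$. Take

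$$E=\Big\{x:\ KL(Q_x\|R)\le\frac v2\sum_ic(t_i)-t\Big\}.$$

If this set is nonempty, (13) gives $L\ge8t^2/\sum_ic(t_i)^2$.

For part (a), take $Q_x=\operatorname{Law}(Z+x\odot s)$, $R=\operatorname{Law}(Z)$ and $t_i=s_i$, and use $c(s_i)\le s_i^2$.

For part (b), rescale so that $\sigma=1$ and condition on the signs outside $S$. Then $R=P_{\widetilde\omega}$ is fixed. Let $x$ encode the remaining signs, and take $Q_x=P_\omega$ and $q=1/2$. Here $t_i=2s_i$ on $S$ and $t_i=0$ elsewhere. The result follows from $c(2s_i)=4s_i^2/(1+s_i^2)$. ∎

### A.9 Proof of Theorem 3.7

**Upper bound.** Assume that $E=\{x:K_Z(x\odot s)\le\epsilon\}$ is nonempty, and use the notation of Section A.8. Now $Y_i=s_iX_i+Z_i$, with $Z_i$ independent of $X$. The first inequality in (12) therefore gives

$$\epsilon\ge I(X;Y)\ge\sum_i\mathbb E\,j(r_i,s_i).$$

Let $\Gamma_i=\{(\mathrm{kl}(r\|q),j(r,s_i)):0\le r\le1\}$. By (11), the point $(L,\sum_i\mathbb E\,j(r_i,s_i))$ belongs to $\sum_i\operatorname{conv}\Gamma_i$.

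The Shapley–Folkman lemma [18] states that such a point in $\mathbb R^2$ is a sum of points of the sets $\operatorname{conv}\Gamma_i$, all but at most two of which lie in $\Gamma_i$. All these points have nonnegative coordinates. Replace each exceptional point by the point with $r=0$, which is $(\log\frac1{1-q},0)$. The resulting vector is feasible for $\mathcal E(\epsilon)$, so

$$\mathcal E(\epsilon)\le L+2\log\frac1{1-q}.$$

**Lower bound.** Let $r$ attain $\mathcal E(\epsilon)$, and let $\nu$ be the product of the laws Bernoulli($r_i$). By Theorem 3.2, some $Z$ satisfies

$$\mathbb E_\nu\,\mathrm{AP3}\le M:=\sum_ij(r_i,s_i)+2\log(1+\|s\|^2)+3.$$

The sum is at most $\min(\epsilon,d)$, so $(1+1/d)M\le\epsilon+\Delta$. Markov's inequality gives $\nu\{\mathrm{AP3}\le\epsilon+\Delta\}\ge1/(d+1)$.

Under $\nu$, the variable $\ell=\log(\nu/\mu)$ has mean $\mathcal E(\epsilon)$ and is a sum of $d$ independent terms. For a constant $C$ depending only on $q$, each term is at most $C$ and has second moment at most $C$. The one-sided Bernstein inequality [19] gives

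$$\nu\{\ell>\mathcal E(\epsilon)+t\}\le\exp\Big(-\frac{t^2}{2(Cd+Ct/3)}\Big).$$

This is at most $1/(2d+2)$ for $t=C'\sqrt{d\log(2d+2)}$, with $C'$ depending only on $q$. Changing measure on the event $\{\mathrm{AP3}\le\epsilon+\Delta,\ \ell\le\mathcal E(\epsilon)+t\}$ gives

$$\mu\{\mathrm{AP3}\le\epsilon+\Delta\}\ge\frac{e^{-\mathcal E(\epsilon)-t}}{2d+2}.$$

The denominator is absorbed into $C_q$. ∎

### A.10 Proof of Theorem 3.8

Put $u=s/\|s\|$. The variances of $\langle u,A\rangle$ and $\|A\|^2$ are at most $\|s\|_\infty^2$ and $\|s\|_\infty^2\|s\|^2$, respectively. Hence

$$\langle u,A\rangle\to q\tau,\qquad\|A\|^2\to q\tau^2\qquad\text{in }L^2.\tag{14}$$

**Lower bound.** Suppose that $E=\{\mathrm{AP3}\le\epsilon\}$ has probability bounded away from zero along a subsequence. Draw the mask conditionally on $E$. By (3),

$$\epsilon\ge I(A;A+Z)+KL(Z+A\|Z).$$

In (13), $L$ is bounded, $\sum_ic(s_i)\to\tau^2$ and $\sum_ic(s_i)^2\to0$. The first term therefore has lower limit at least $v\tau^2/2$.

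The variables $\langle u,Z\rangle$ are tight. Along a further subsequence they converge in law to some $V$ of variance at most $1$. Convergence in probability in (14) survives the conditioning, so $\langle u,Z+A\rangle$ converges in law to $V+q\tau$. Data processing and lower semicontinuity give

$$\liminf KL(Z+A\|Z)\ge KL(V+q\tau\|V)\ge\kappa(q\tau).$$

Thus $\epsilon\ge\epsilon^*$. This proves the assertion for $\epsilon<\epsilon^*$. Since AP3 is nonnegative, it also gives $\liminf\Lambda_q\ge\epsilon^*$.

**Upper bound.** Fix $\eta>0$. By Lemma 2.2, there is a centred scalar $V$ of variance $1$, whose law is a Gaussian convolution, with $K_V(q\tau)\le\kappa(q\tau)+\eta$. Its density $p$ is continuous and satisfies $|\log p(y)|\le C(1+y^2)$. Therefore

$$K_V(t)=\mathbb E[\log p(V)-\log p(V+t)]$$

is continuous and has at most quadratic growth.

Let $Z=Vu+G_\perp$, where $G_\perp$ is an independent standard Gaussian on $u^\perp$. Then $\operatorname{Cov}Z=I$, and

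$$K_Z(A)=K_V(\langle u,A\rangle)+\tfrac12\big(\|A\|^2-\langle u,A\rangle^2\big).$$

By (14), this converges in probability and in mean to $K_V(q\tau)+v\tau^2/2\le\epsilon^*+\eta$. Since $\eta$ is arbitrary, the remaining assertions follow. ∎
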